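\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\bR{\mathbb R}
\def\Ccal{\mathcal C}
\def\Dcal{\mathcal D}
\def\Hcal{\mathcal H}
\def\Bscr{\mathscr B}
\def\Lscr{\mathscr L}
\def\Tscr{\mathscr T}
\def\diag{{\rm diag}}
\def\Diag{{\rm Diag}}
\def\tr{{\rm trace}}
\def\argmin{\mathop{\rm argmin}}
\def\one{\mathbf 1}
\def\hat{\widehat}
\def\F{{\rm F}}

\begin{document}

\title{Dimension Rebound and Dimension Reduction under Distance Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance shrinkage subtracts a constant from all observed dissimilarities and projects the result onto the cone of Euclidean distance matrices. Its purpose is to produce embeddings of low dimension, and we ask whether more shrinkage gives fewer dimensions. It need not, even for exact distances between points in the plane. We determine how far the dimension can rebound: if the estimate for $n$ objects has dimension $k\ge1$, further shrinkage adds fewer than $kn/(k+8)$ dimensions, and the fraction $k/(k+8)$ is optimal for every $k$. For Euclidean data we also find a sharp amount of shrinkage, free of $n$, beyond which the dimension stays below a prescribed value. Finally, we show that the dimension can trace out the truth table of any Boolean circuit as the shrinkage grows. It can therefore change exponentially many times, and finding the least shrinkage that reaches a given dimension is NP-hard.
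\end{abstract}

\section{Introduction}

Methods that turn pairwise dissimilarities into points of a Euclidean space usually have a tuning parameter that is meant to control the dimension of that space. In visualization it is increased until two or three dimensions are left, and in molecular conformation until the structure fits in three. For spectral versions of multidimensional scaling, which threshold the eigenvalues of a fixed matrix, a higher threshold can only remove dimensions (see, e.g., Peterfreund and Gavish, 2021). The regularized kernel estimate of Lu et al.\ (2005) uses a trace penalty for the same purpose, and one might expect it to behave in the same way.

More specifically, let $X=(x_{ij})$ belong to the space $\Hcal_n$ of symmetric $n\times n$ matrices with zero diagonal. Let $\Dcal_n\subset\Hcal_n$ be the cone of Euclidean distance matrices, that is, matrices $D=(\|p_i-p_j\|^2)$ with $p_1,\ldots,p_n\in\bR^k$ for some $k$. The least such $k$ is the embedding dimension $\dim(D)$. Zhang, Wahba and Yuan (2016) showed that the regularized kernel estimate with penalty $\lambda$ has distance matrix
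\begin{equation}\label{eq:def}
\hat D_\eta=\argmin_{M\in\Dcal_n}\|X-\eta D_0-M\|_\F^2,
\end{equation}
where $\eta=\lambda/(2n)$ and all off-diagonal entries of $D_0\in\Hcal_n$ equal one. They called this distance shrinkage and derived risk bounds from it. To explain why it favors low dimensions, they solved the case of three objects, where $\dim(\hat D_\eta)$ steps down from two to one to zero as $\eta$ grows.

The question of the present article is what remains of this picture for general $n$. The dimension turns out not to be monotone. For two large clusters and four outliers in the plane, observed without error, the embeddings at $\eta=0$, $3$ and $6$ have dimensions two, one and two. We call such an increase a rebound. Our main result is that rebounds obey a universal bound: whatever the data, if $\dim(\hat D_\eta)=k\ge1$ and $\eta'>\eta$, then
$$
\dim(\hat D_{\eta'})-\dim(\hat D_\eta)<\frac{k}{k+8}\,n,
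$$
and $k/(k+8)$ cannot be replaced by a smaller number. Thus a line can open up into about $n/9$ dimensions, and a plane into about $n/5$, but no more. We complement this with a sharp condition under which shrinkage does reduce the dimension for good, and with a proof that locating the first $\eta$ at which a target dimension is reached is NP-hard.

Irregular solution paths are familiar in other problems. Variables can reenter the Lasso as its penalty grows (Efron et al., 2004), and the paths of the support vector machine and the Lasso can have exponentially many pieces (G\"artner, Jaggi and Maria, 2012; Mairal and Yu, 2012). Sharma (2026) uses such paths to study the complexity of tuning the Lasso by validation. For parametric semidefinite programs, Hauenstein et al.\ (2022) show that the rank changes only finitely often. The exponential examples do not carry over to (\ref{eq:def}), because they rely on choosing the quadratic form adversarially. Here the quadratic form is fixed by $n$ and treats all objects alike, and only the observations are free. This rigidity is what makes a universal bound possible, and it is also the main obstacle to constructing bad paths. To our knowledge, monotonicity of the dimension in (\ref{eq:def}) has not been studied beyond $n=3$.

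Section~\ref{sec:reb} gives the bound on rebounds and shows that it is sharp. Section~\ref{sec:width} gives the amount of shrinkage that guarantees a low dimension, and Section~\ref{sec:comp} treats the complexity of tuning. Two concrete examples follow in Section~\ref{sec:ex}. The proofs are collected in Section~\ref{sec:proof}.

\section{Dimension Rebound}\label{sec:reb}

We first express $\dim(\hat D_\eta)$ as the number of positive eigenvalues of a matrix that depends on $\eta$ only through $n$ numbers, and then use this to compare two levels of shrinkage.

\subsection{Signed Kernels}

Let $\one$ be the vector of ones, $J=I-\one\one^\top/n$, and $\Ccal_n$ the space of symmetric matrices $M$ with $M\one=0$. We write $\diag(M)$ for the vector of diagonal entries of $M$ and $\Diag(v)$ for the diagonal matrix with diagonal $v$. For symmetric $M$, let $M=M_+-M_-$ be its decomposition into positive and negative parts, and $\|M\|$ its spectral norm.

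The map $\Tscr(K)=(k_{ii}+k_{jj}-2k_{ij})$ is a bijection from the positive semidefinite matrices in $\Ccal_n$ onto $\Dcal_n$, with inverse $D\mapsto-JDJ/2$, and the embedding dimension of $\Tscr(K)$ is the rank of $K$ (Schoenberg, 1935). Write $\hat K_\eta=-J\hat D_\eta J/2$, which is the minimum trace kernel of Zhang, Wahba and Yuan (2016). Define
$$
\Bscr(X)=\tfrac12\{\Diag(X\one)-X\},\qquad
\Lscr(K)=\tfrac n2J\,\Diag(\diag(K))J+\tfrac12\tr(K)J,
$$
and $\Phi(A)=A+\Lscr(A_+)$. Note that $\Bscr$ is a linear bijection from $\Hcal_n$ onto $\Ccal_n$.

\begin{proposition}\label{pr:signed}
For every $X\in\Hcal_n$ and $\eta\in\bR$, the equation
\begin{equation}\label{eq:kkt}
\Phi(A)=\Bscr(X)-\frac{n\eta}2J
\end{equation}
has a unique solution $A_\eta\in\Ccal_n$, and $\hat K_\eta=(A_\eta)_+$. The solution satisfies
\begin{equation}\label{eq:y}
A_\eta=-\tfrac12JXJ-J\,\Diag(y)J,\qquad y=\tfrac\eta2\one+\diag((A_\eta)_-).
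\end{equation}
In addition, $\|A-A'\|_\F\le(n+1)\|\Phi(A)-\Phi(A')\|_\F$ for all $A,A'\in\Ccal_n$.
\end{proposition}

This is a convenient form of the known optimality conditions for the nearest Euclidean distance matrix; see, e.g., Gaffke and Mathar (1989), Glunt et al.\ (1990) and Qi (2013). We call $A_\eta$ the signed kernel. If all the $y_i$ in (\ref{eq:y}) were equal, distance shrinkage would soft-threshold the eigenvalues of classical multidimensional scaling. Instead each object has its own threshold, and a rebound becomes possible when some of these thresholds fall as $\eta$ rises.

Allowing negative $\eta$ and non-Euclidean $X$ loses nothing. Replacing $X$ by $X+\eta_*D_0$ translates the whole path by $\eta_*$, and the new matrix is Euclidean once $\eta_*\ge\|X\|$ (see, e.g., Lingoes, 1971). We refer to this as shifting the data.

\subsection{Size of a Rebound}

The number of thresholds that can fall is limited by the current dimension.

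\begin{theorem}\label{th:upper}
Let $X\in\Hcal_n$, $\eta<\eta'$ and $k=\dim(\hat D_\eta)$. If $k=0$, then $\hat D_{\eta'}=0$. If $k\ge1$, then
$$
\dim(\hat D_{\eta'})<k+\frac{k}{k+8}\,n.
$$
\end{theorem}

In particular, the dimension is monotone for $n\le4$, and an embedding on a line cannot rebound for $n\le9$. For larger $n$ the bound is attained up to an additive term that depends only on $k$.

\begin{theorem}\label{th:lower}
Let $k\ge1$, $m$ and $n$ be integers such that
$$
k+2\le m\le n-k-1\qquad\text{and}\qquad m<\frac{k}{k+8}\,n.
$$
If $k$ is odd, assume that $m$ and $n$ are even. Then there exist $X\in\Dcal_n$ and $0<\eta<\eta'$ with $\dim(\hat D_\eta)=k$ and $\dim(\hat D_{\eta'})=m-1$.
\end{theorem}

The proof produces an open set of such $X$, so these rebounds survive small measurement errors. Letting $k$ grow with $n$ shows that shrinkage can restore almost all dimensions after having removed almost all of them.

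\begin{corollary}\label{co:max}
Let $\Delta_n$ be the largest value of $\dim(\hat D_{\eta'})-\dim(\hat D_\eta)$ over $X\in\Dcal_n$ and $0<\eta<\eta'$. Then
$$
n-2\sqrt{8n}-6\le\Delta_n\le n-\sqrt{8n}+8.
$$
\end{corollary}

\section{Guaranteed Dimension Reduction}\label{sec:width}

Since a low dimension at one level of shrinkage says little about the next, it is useful to know a level beyond which the dimension stays low. For Euclidean data such a level is determined by the largest distance of the points from a subspace.

\begin{theorem}\label{th:width}
Let $X=(\|p_i-p_j\|^2)$, where every $p_i$ lies within distance $\delta>0$ of an affine subspace of dimension $r\ge0$. Then for every integer $\ell\ge r$,
$$
\dim(\hat D_\eta)\le\ell\qquad\text{whenever}\qquad\eta\ge\frac{2(\ell+2)}{\ell+1-r}\,\delta^2.
$$
If $r$ or $\ell$ is even, the factor multiplying $\delta^2$ cannot be reduced.
\end{theorem}

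For example, the dimension is at most $2r$ for all $\eta\ge4\delta^2$, and at most $r$ for all $\eta\ge2(r+2)\delta^2$. These levels do not depend on the number of points, on the ambient dimension, or on how the points are spread along the subspace. It follows that for points taken from a compact subset of a Hilbert space, and any fixed $\eta>0$, the dimension stays bounded as $n\to\infty$.

The largest distance cannot be replaced by the root mean square distance that governs principal components. Place $n-1$ points at the origin and one at distance one. Their mean squared distance from the origin is $1/n$. Yet $\Bscr(X)$ has largest eigenvalue $n/2$, so (\ref{eq:kkt}) shows that $\hat D_\eta\ne0$ for all $\eta<1$. A single outlier can thus keep a dimension alive however large $n$ is. This is in line with the protein sequence analysis of Zhang, Wahba and Yuan (2016), where distance shrinkage displayed an outlier that classical scaling did not.

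\section{Computation}\label{sec:comp}

For a given $\eta$, computing $\hat D_\eta$ is a convex problem. A user who needs at most $k$ dimensions, however, would like the least shrinkage that delivers them. Rebounds already show that bisection can miss this value. The next result shows that the dimension can behave far more erratically.

\begin{theorem}\label{th:circuit}
There is a numerical constant $c_0$ with the following property. Let $f:\{0,\ldots,2^m-1\}\to\{0,1\}$ be computed from the $m$ binary digits of its argument by a circuit of $s$ two-input NOR gates, and let $n\ge c_0(m+s)$. Then one can construct, in time polynomial in $n$, a rational matrix $X\in\Dcal_n$ and an integer $k$ such that
$$
\dim(\hat D_{\eta_j})=k+f(j),\qquad 0\le j<2^m,
$$
for some $0<\eta_0<\eta_1<\cdots<\eta_{2^m-1}$.
\end{theorem}

The idea of hiding a hard problem in an exponentially long path appears in the work of Disser and Skutella (2019) on the simplex method. We also use the extraction of binary digits by a small piecewise linear network, a device from the theory of neural networks (see, e.g., Bartlett, Maiorov and Meir, 1998). The new step is to make the fixed program (\ref{eq:def}) run such a network. The construction controls only a short stretch of the path, but Theorem~\ref{th:upper} rules out a low dimension anywhere before that stretch. This gives

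\begin{corollary}\label{co:np}
Given a rational $X\in\Dcal_n$, an integer $k$ and a rational $\bar\eta>0$, it is NP-hard to decide whether $\dim(\hat D_\eta)\le k$ for some $\eta\in[0,\bar\eta]$.
\end{corollary}

Here $k$ is part of the input and the entries of $X$ have polynomially many digits. We make no claim for fixed $k$.

Taking $f$ to be the last binary digit in Theorem~\ref{th:circuit} gives paths on which the dimension changes $2^{\Omega(n)}$ times. The exponent is correct up to a logarithmic factor.

\begin{proposition}\label{pr:count}
For $n\ge3$, $X\in\Hcal_n$ and any $k$, the set $\{\eta:\dim(\hat D_\eta)=k\}$ is a union of at most $(2n)^{4n+1}$ intervals, some of which may be points.
\end{proposition}

\section{Examples}\label{sec:ex}

\subsection{Two Clusters and Four Outliers}

The data in Theorems~\ref{th:lower} and \ref{th:circuit} are carefully tuned and have high dimension. Neither feature is needed for a rebound.

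\begin{proposition}\label{pr:plane}
Let $X$ be the distance matrix of $M/2$ points at $(1,0)$, $M/2$ points at $(-1,0)$, and the four points $(\pm2,\pm3)$. For all sufficiently large even $M$,
$$
\dim(X)=2,\qquad\dim(\hat D_3)=1,\qquad\dim(\hat D_6)=2.
$$
\end{proposition}

The proof shows what happens. At $\eta=3$ the clusters have moved to about $(\pm\frac12,0)$. Shrinkage leaves unchanged the difference between an outlier's dissimilarities to the two clusters. To reproduce that difference with the clusters closer together, the outlier has to move outward along their axis, and it gives up its vertical coordinate to do so. At $\eta=6$ the clusters have almost merged and no longer have this effect. The outliers then leave the axis again and settle near $(\pm\sqrt{7/2},\pm\sqrt{9/2})$.

\subsection{Fifteen Objects}

A variant of the construction behind Theorem~\ref{th:lower} gives a small example.

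\begin{proposition}\label{pr:15}
There exist $X\in\Dcal_{15}$ and $0<\eta<\eta'$ with $\dim(\hat D_\eta)=3$ and $\dim(\hat D_{\eta'})=4$.
\end{proposition}

The least number of objects that admits a rebound therefore lies between $5$ and $15$. We have not determined it.

\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Proposition \ref{pr:signed}]
For $K\in\Ccal_n$ we have $\Tscr(K)\one=n\,\diag(K)+\tr(K)\one$. Direct calculation gives
$$
\langle X,\Tscr(K)\rangle=4\langle\Bscr(X),K\rangle,\qquad\Bscr(\Tscr(K))=K+\Lscr(K),\qquad\Bscr(D_0)=\tfrac n2J.
$$
Put $R=\Tscr(K)-X+\eta D_0$. The gradient of $\|R\|_\F^2/8$ with respect to $K\in\Ccal_n$ is then
$$
N=\Bscr(R)=K+\Lscr(K)-\Bscr(X)+\tfrac{n\eta}2J.
$$
A matrix $K\succeq0$ is the unique minimizer $\hat K_\eta$ if and only if $N\succeq0$ and $\langle K,N\rangle=0$. This says that $K$ and $N$ are the positive and negative parts of $A=K-N$, which proves the first claim. Since $\diag(N)=R\one/2$ and $JD_0J=-J$,
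$$
N=JNJ=J\,\Diag(\diag(N))J+K+\tfrac12JXJ+\tfrac\eta2J,
$$
and (\ref{eq:y}) follows.

For the last claim, let $\Theta=A_+-A'_+$. Then
\begin{equation}\label{eq:firm}
\langle\Theta,A-A'\rangle=\|\Theta\|_\F^2+\langle A_+,A'_-\rangle+\langle A'_+,A_-\rangle\ge\|\Theta\|_\F^2.
\end{equation}
The map $\Lscr$ is self-adjoint on $\Ccal_n$, and
$$
0\le\langle\Theta,\Lscr(\Theta)\rangle=\tfrac n2\|\diag(\Theta)\|^2+\tfrac12\tr(\Theta)^2\le n\|\Theta\|_\F^2
$$
holds for every $\Theta\in\Ccal_n$, so $\Lscr$ has norm at most $n$. Hence $\|\Theta\|_\F\le\|\Phi(A)-\Phi(A')\|_\F$. The claim follows from $A-A'=\Phi(A)-\Phi(A')-\Lscr(\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\Theta=\hat K_\eta-\hat K_{\eta'}$, with diagonal entries $\theta_i$ and trace $\tau$. We may assume $\Theta\ne0$. By (\ref{eq:kkt}),
$$
A_\eta-A_{\eta'}=J\,\Diag(h)J,\qquad h_i=c-\tfrac n2\theta_i,\qquad 2c=n(\eta'-\eta)-\tau.
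$$
Inequality (\ref{eq:firm}) becomes
\begin{equation}\label{eq:ctau}
c\tau\ge\frac n2\sum_i\theta_i^2+\|\Theta\|_\F^2.
\end{equation}
Thus $c\tau>0$. Since also $2c+\tau>0$, both $c$ and $\tau$ are positive. Because $\Theta\preceq\hat K_\eta$, the matrix $\Theta$ has at most $k$ positive eigenvalues, and their sum is at least $\tau$. This is impossible if $k=0$, which proves the first claim. If $k\ge1$, it gives $\|\Theta\|_\F^2\ge\tau^2/k$.

The numbers $\xi_i=n\theta_i/\tau-1$ have mean zero. Let $v$ be their mean square. Then (\ref{eq:ctau}) yields $c\ge\tau(1+v)/2+\tau/k$, so that
$$
h_i\ge\frac\tau2\Big(v+\frac2k-\xi_i\Big).
$$
Let $p$ be the fraction of indices with $h_i<0$, and suppose $p>0$. The mean $\bar\xi$ of the $\xi_i$ over these indices exceeds $v+2/k$. Hence $p<1$ and $v>0$, and the mean over the other indices is $-p\bar\xi/(1-p)$. As in Cantelli's inequality,
$$
v\ge\frac p{1-p}\,\bar\xi^2>\frac p{1-p}\Big(v+\frac2k\Big)^2\ge\frac p{1-p}\cdot\frac{8v}k.
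$$
Therefore $p<k/(k+8)$, which also holds if $p=0$. Finally, $A_{\eta'}\preceq A_\eta+J\,\Diag(h)_-J$, and the last term has rank at most $pn$. So $A_{\eta'}$ has at most $k+pn$ positive eigenvalues.
\end{proof}

The constructions rest on the following lemma, which lets us restrict (\ref{eq:kkt}) to a subspace of our choice.

\begin{lemma}\label{le:face}
Let $\Pi\in\Ccal_n$ be an orthogonal projection. Let $F=\Pi F\Pi$ and $C=\Pi C\Pi$ be symmetric and satisfy
\begin{equation}\label{eq:face}
\Pi\,\Phi(C)\,\Pi=F-\frac{n\eta}2\Pi.
\end{equation}
Let $0<\delta<1$, $R\ge\max\{1,|\eta|,\|C\|_\F\}$ and $L\ge2000n^{10}R^3/\delta^2$. Suppose that $X\in\Hcal_n$ satisfies
\begin{equation}\label{eq:data}
\|\Bscr(X)-F+L(J-\Pi)\|_\F\le\delta/(8n).
\end{equation}
If $\mu_1,\mu_2,\ldots$ are the eigenvalues of $C$ on the range of $\Pi$, then
$$
\#\{a:\mu_a\ge\delta\}\le\dim(\hat D_\eta)\le\#\{a:\mu_a>-\delta\}.
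$$
\end{lemma}

\begin{proof}
Put $Q=J-\Pi$, $G=F-(n\eta/2)J-\Lscr(C_+)$ and $\rho=3n^2R$. By (\ref{eq:face}),
$$
G=C+\Pi\Lscr(C_+)\Pi-\Lscr(C_+)-\tfrac{n\eta}2Q,
$$
so $\Pi G\Pi=C$ and $\|G\|_\F\le\rho$. Let $\tilde A=G-LQ$, $Z=\tilde A_+$ and $z=\tr(QZ)$. Then $\|Z\|\le\rho$, and so $\|QZ\|_\F^2\le\rho z$. The matrix
$$
\tilde A-C_+=-C_-+(QG\Pi+\Pi GQ)+(QGQ-LQ)
$$
is orthogonal to $C_+$. Applying (\ref{eq:firm}) to $\tilde A$ and $C_+$ gives
$$
\|Z-C_+\|_\F^2\le\langle\tilde A-C_+,Z\rangle\le2\rho\sqrt{\rho z}-(L-\rho)z\le\frac{\rho^3}{L-\rho}\le\frac{\delta^2}{64n^4}.
$$
Now $\Phi(\tilde A)=F-LQ-(n\eta/2)J+\Lscr(Z-C_+)$ is within $\delta/(4n)$ of $\Phi(A_\eta)$ in Frobenius norm. By Proposition~\ref{pr:signed}, $\|A_\eta-\tilde A\|_\F\le\delta/2$. The lower bound follows because $\Pi\tilde A\Pi=C$.

For the upper bound, $L\ge1+\rho+2\rho^2/\delta$ implies that for every $x$,
$$
x^\top\tilde Ax\le x^\top Cx+2\rho\|\Pi x\|\|Qx\|-(L-\rho)\|Qx\|^2\le x^\top\big(C+\tfrac\delta2\Pi-Q\big)x.
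$$
Hence $A_\eta\preceq\tilde A+(\delta/2)J\preceq C+\delta\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Suppose $N>k$ and that $k$ or $N$ is even. Let $W_{N,k}$ be the $N\times k$ harmonic frame whose $l$th row has entries
$$
\sqrt{2/N}\cos(2\pi al/N),\quad\sqrt{2/N}\sin(2\pi al/N),\qquad1\le a\le k/2,
$$
together with $(-1)^l/\sqrt N$ if $k$ is odd. Its columns are orthonormal and sum to zero, and its rows have squared length $k/N$.

Put $p=m/n$ and $\alpha=(1+p)/2$. Let $V$ be the $n\times k$ matrix with upper block $V_1=\sqrt\alpha\,W_{m,k}$ and lower block $V_2=\sqrt{1-\alpha}\,W_{n-m,k}$. Let $E$ be the orthogonal projection onto the vectors that are supported on the first $m$ coordinates and orthogonal to $\one$ and to the columns of $V$. Its rank is $d=m-k-1$. We shall use only the following properties:
\begin{itemize}
\item[(i)] $V^\top\one=0$, $V_1^\top V_1=\alpha I$ and $V_2^\top V_2=(1-\alpha)I$;
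\item[(ii)] within each block the rows of $V$ have equal length;
\item[(iii)] $d\ge1$ and the first $m$ diagonal entries of $E$ are equal;
\item[(iv)] $p<k/(k+8)$.
\end{itemize}

Let $P=VV^\top$ and $\Pi=P+E$, and let $T$ be the projection onto the first $m$ coordinates. Then $\Pi T\Pi=\alpha P+E$, and
$$
n\,\Diag(\diag(P))=\frac k2I+\frac k{2p}T,\qquad n\,\Diag(\diag(E))=\frac dpT.
$$
Thus for $C=aP+bE$ with $a>0$,
\begin{equation}\label{eq:two}
\Pi\Phi(C)\Pi=aP+bE+\Big(\frac{3ka}4+\frac{db_+}2\Big)\Pi+\frac{ka+2db_+}{4p}(\alpha P+E).
\end{equation}
On the right, the coefficient of $E$ minus that of $P$ equals $\gamma a+b+\gamma'b_+$, where
$$
\gamma=\frac{k(1-p)}{8p}-1,\qquad\gamma'=\frac{d(1-p)}{4p}.
$$
By (iv), $\gamma>0$. Set $F=\Pi\Phi(P)\Pi$. For small $b\ne0$, choose $a=1-(b+\gamma'b_+)/\gamma>0$. Then $\Pi\Phi(C)\Pi-F$ is a multiple of $\Pi$, so (\ref{eq:face}) holds for some $\eta=\eta(b)$.

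If $b<0$, then $a>1$, and the coefficient of $P$ in (\ref{eq:two}) shows that $\eta(b)<0$. If $b>0$, then $1-a>\gamma'b/\gamma>2db/k$, so $\tr(C-P)<0$. Taking the inner product of (\ref{eq:face}) with $C-P$ gives
$$
-\frac{n\eta(b)}2\tr(C-P)=\|C-P\|_\F^2+\langle C-P,\Lscr(C-P)\rangle>0,
$$
and hence $\eta(b)>0$.

Fix one small $b$ of each sign, and apply Lemma~\ref{le:face} to both with the same $\delta$, $R$, $L$ and $X$. For small enough $\delta$, the dimension is $k$ at the negative level and $k+d$ at the positive one. Shifting the data completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:max}]
A rebound from dimension $k$ is at most $n-k$, and by Theorem~\ref{th:upper} it is at most $n-8n/(k+8)$. One of $k+8$ and $8n/(k+8)$ is at least $\sqrt{8n}$, which gives the upper bound. For the lower bound, let $k$ be the least even integer with $k\ge\sqrt{8n}$, and let $m=n-k-1$. Then $m<kn/(k+8)$. If $m\ge k+2$, Theorem~\ref{th:lower} gives $\Delta_n\ge n-2k-2$. Otherwise $n-2k-2\le0\le\Delta_n$.
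\end{proof}

\begin{proof}[Proof of Theorem \ref{th:width}]
Suppose that $\eta>0$ and $\dim(\hat D_\eta)>\ell$. Write $A=A_\eta$ and $Y=\Diag(y)$, which is positive definite by (\ref{eq:y}). After a translation, $p_i=u_i+q_i$, where the $u_i$ lie in a linear space of dimension $r$ and $\|q_i\|\le\delta$. Let $G=(q_i^\top q_j)$. Choose a space $\mathcal V$ of dimension $n-1-r$ consisting of vectors $x$ with $\sum_ix_i=0$ and $\sum_ix_iu_i=0$. For $x\in\mathcal V$,
$$
x^\top Ax=\Big\|\sum_ix_ip_i\Big\|^2-x^\top Yx=x^\top Gx-x^\top Yx.
$$
Take a basis $(v_a)$ of $\mathcal V$ that is orthonormal for $Y$ and orthogonal for $G$, and put
$$
\mu_a=v_a^\top Gv_a\ge0,\qquad S=\sum_a\min\{1,\mu_a\},\qquad\omega=\tr(Y^{-1}).
$$
Since $\mathcal V$ has codimension $r$ in $\one^\perp$, at least $\ell+1-r\ge1$ of the $\mu_a$ exceed one. Moreover $\sum_av_av_a^\top\preceq Y^{-1}$. Therefore
\begin{equation}\label{eq:S}
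\ell+1-r\le S<\sum_a\mu_a\le\langle G,Y^{-1}\rangle\le\delta^2\omega.
\end{equation}
On the other hand, $A_-\succeq0$ and $A_-\succeq-A$, and the diagonal entries of $A_-$ are $y_i-\eta/2$. Hence
$$
n-\frac{\eta\omega}2=\langle A_-,Y^{-1}\rangle\ge\sum_av_a^\top A_-v_a\ge\sum_a(1-\mu_a)_+=n-1-r-S.
$$
Together with (\ref{eq:S}), this gives
$$
\eta\le\frac{2(S+r+1)}\omega<2\delta^2\,\frac{S+r+1}S\le\frac{2(\ell+2)}{\ell+1-r}\,\delta^2,
$$
which proves the first claim.

For sharpness, let $n=\ell+2$ and $p_i=Je_i/\sqrt2$, where $e_i$ is the $i$th coordinate vector. Then $X=D_0$, so $\hat D_\eta=(1-\eta)D_0$ has dimension $\ell+1$ for all $\eta<1$. The squared distance from each $p_i$ to the column space of $W_{n,r}$ is $\delta^2=(n-1-r)/(2n)$. For this $\delta$, the level in the theorem equals one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:circuit}]
We first build a network whose number of positive units records $f$. We then turn its units into eigenvalues of a solution of (\ref{eq:face}).

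\medskip\noindent{\it Step 1: the network.}
A network is a list of functions on $[0,1]$, called units, of the form
\begin{equation}\label{eq:net}
z_a(t)=\beta_a+\gamma_at-\sum_{b<a}w_{ab}\,z_b(t)_+,\qquad1\le a\le q.
\end{equation}
Let $v$ be an affine function of $t$ and of the positive parts of earlier units. A switch with input $v$ consists of the six units
$$
v+\tfrac12,\quad v,\quad v-1,\quad\tfrac32-v,\quad\tfrac32-v,\quad\tfrac32-v,
$$
and its output is $[v]=v_+-(v-1)_+$. At least three of the six are always $\ge\frac14$, and at least four are if $[v]\notin\{0,1\}$. If $v\le-1$ or $v\ge2$, then three are $\ge\frac12$ and three are $\le-\frac12$.

Put $x_0=t$, and for $1\le i\le m$ let
$$
d_i=\big[\tfrac12+2^{m+2}(x_{i-1}-\tfrac12)\big],\qquad x_i=2x_{i-1}-d_i.
$$
Each $x_i$ stays in $[0,1]$, and we store it in a unit $1+x_i$. At $t_j=(j+\frac12)2^{-m}$ we have $|x_{i-1}-\frac12|\ge2^{-m-1}$, and $d_1,\ldots,d_m$ are the binary digits of $j$. Feed these into the circuit, representing a NOR gate with inputs $u,u'$ by the switch $[2-3u-3u']$. Add the unit $2\varphi-1$, where $\varphi$ is the output of the circuit. Finally, after each unit $z$ constructed so far, insert an inverting unit $2^{m+3}-z_+$, which is always at least one. Using it in place of $z_+$ where necessary, we make all weights $w_{ab}$ nonnegative.

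The network has $O(m+s)$ units and nonzero weights, and its coefficients are bounded by $2^{O(m)}$. Let $k_0$ be three times the number of switches, plus the number of storage and inverting units. Then:
\begin{itemize}
\item[(a)] At $t=t_j$, all $|z_a|\ge\frac12$, and exactly $k_0+f(j)$ units are positive.
\item[(b)] If $f\equiv1$, then at every $t\in[0,1]$ at least $k_0+1$ units are $\ge\frac14$.
\end{itemize}
For (b), either some switch has an output outside $\{0,1\}$, or the circuit is evaluated exactly on some Boolean input and $2\varphi-1=1$.

\medskip\noindent{\it Step 2: the subspace.}
Put $\epsilon=2^{-n^3}$, and call a quantity negligible if its modulus is at most $2^{O(n^2)}\sqrt\epsilon$. For large enough $c_0$, all negligible quantities below are smaller than $2^{-n^2}$. Set
$$
\nu=\frac n8,\quad g=1+\frac{5\nu}8,\quad\pi_0=\frac{4g}{3\nu},\quad\kappa=1+\nu\{\pi_0^2+(1-\pi_0)^2\}-g,
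$$
and $r_a=1+\epsilon^a\gamma_a$. For $n\ge128$ we have $\frac56<\pi_0\le\frac{11}{12}$ and $\kappa\ge1$.

Reserve disjoint cells of four objects each: three cells $S_a,R_a,R_a'$ for every unit $a$, and one cell $S_{ab}$ for every nonzero weight $w_{ab}$. Let $N\ge2$ be the number of remaining objects. Let $E$ be the orthogonal projection, of rank $N-1$, onto the vectors that are supported on them and sum to zero.

We say that a vector has mass $\pi$ on a cell if it equals $\frac12\sqrt\pi\,(1,1,-1,-1)$ or $\frac12\sqrt\pi\,(1,-1,1,-1)$ there. Two vectors that share a cell use different patterns. For each unit define two vectors of length one:
\begin{itemize}
\item $u_a'$ has mass $\frac34$ on $S_a$ and mass $\frac14$ on $R_a'$.
\item $u_a$ has mass $\pi_0r_a$ on $S_a$. On each cell $S_{ab}$, both $u_a$ and $u_b$ have mass $(\kappa w_{ab}\epsilon^{a-b}/\nu)^{1/2}$. The rest of the mass of $u_a$ is on $R_a$.
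\end{itemize}
These $2q$ vectors sum to zero, and they are mutually orthogonal on every cell. Let $\Pi=\sum_a(u_au_a^\top+u_a'u_a'^\top)+E$.

For two of the vectors, $\Gamma(u,v)=\frac n2\sum_iu(i)^2v(i)^2$ is $\nu$ times the sum over cells of the products of their masses. Thus
$$
1+\Gamma(u_a',u_a')=g,\qquad\Gamma(u_a,u_a')=gr_a,\qquad\Gamma(u_a,u_b)=\kappa w_{ab}\epsilon^{a-b}\quad(b<a).
$$
Put $\kappa_a=1+\Gamma(u_a,u_a)-gr_a^2$. Then $\kappa_a\le n$, the Cauchy--Schwarz inequality gives $\kappa_a\ge1$, and $\kappa_a-\kappa$ is negligible.

\medskip\noindent{\it Step 3: solving the restricted equation.}
Let
\begin{align*}
F&=\sum_a\{(2r_a+\epsilon^a\beta_a)u_au_a^\top+2u_a'u_a'^\top\}+2^{-m-2}E,\\
C&=\sum_a\{c_au_au_a^\top+c_a'u_a'u_a'^\top\}+eE,
\end{align*}
where all $c_a'>0$. The diagonal of $C_+$ is constant on each cell and on the remaining objects. Hence $\Pi\Lscr(C_+)\Pi$ is a combination of the same projections. With $t=\{n\eta+\tr(C_+)\}/2$, equation (\ref{eq:face}) is equivalent to
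\begin{align}
e+\tfrac n2(1-\tfrac1N)e_+&=2^{-m-2}-t,\label{eq:e}\\
gc_a'+gr_a(c_a)_+&=2-t,\label{eq:comp}\\
c_a+gr_ac_a'+\sum_b\Gamma(u_a,u_b)(c_b)_+&=2r_a+\epsilon^a\beta_a-t.\label{eq:unit}
\end{align}
Subtracting $r_a$ times (\ref{eq:comp}) from (\ref{eq:unit}) cancels almost all of the shrinkage acting on $u_a$, which is the purpose of $u_a'$. What is left is
\begin{equation}\label{eq:red}
c_a+(\kappa_a-1)(c_a)_++\sum_{b\ne a}\Gamma(u_a,u_b)(c_b)_+=\epsilon^a(\beta_a+\gamma_at).
\end{equation}
The map $x\mapsto x+(\kappa_a-1)x_+$ has a $1$-Lipschitz inverse, and the coefficients in the sum are negligible. By the contraction principle, (\ref{eq:red}) has a unique solution for each $t\in[0,1]$, and this solution is continuous in $t$.

The number $\zeta_a=\epsilon^{-a}\{c_a+(\kappa_a-1)(c_a)_+\}$ has the sign of $c_a$, and (\ref{eq:red}) reads
$$
\zeta_a=\beta_a+\gamma_at-\sum_{b<a}\frac\kappa{\kappa_b}w_{ab}(\zeta_b)_+-\sum_{b>a}\frac\kappa{\kappa_b}w_{ba}\epsilon^{2(b-a)}(\zeta_b)_+.
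$$
As the weights are nonnegative, $(\zeta_a)_+\le|\beta_a|+|\gamma_a|$. Comparison with (\ref{eq:net}) now gives
$$
|\zeta_a-z_a|\le2^{O(n)}\Big(\sqrt\epsilon+\max_{b<a}|\zeta_b-z_b|\Big).
$$
Since $q\le n$, induction shows that every $\zeta_a-z_a$ is negligible, uniformly in $t$. In particular $|\zeta_a-z_a|\le\frac18$, and every $c_a$ is negligible.

Define $e$ and $c_a'$ by (\ref{eq:e}) and (\ref{eq:comp}). Then $c_a'\ge1/(2g)>0$, as required. We have obtained a solution $C(t)$ of (\ref{eq:face}) at the level
$$
\eta(t)=\{2t-\tr(C(t)_+)\}/n,
$$
which is continuous in $t$. For $t\ge2^{-m-2}$ we have $e\le0$, so $\eta(t)$ differs negligibly from the affine function $\psi(t)=\{2t-q(2-t)/g\}/n$, whose slope exceeds $2/n$. Also $\eta(0)$ is at most $\psi(0)$ plus a negligible term. With $\bar\eta=\psi(1-2^{-m-2})$, it follows that
\begin{equation}\label{eq:order}
\eta(0)<\eta(t_0)<\cdots<\eta(t_{2^m-1})<\bar\eta<\eta(1).
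\end{equation}

\medskip\noindent{\it Step 4: the data.}
In Lemma~\ref{le:face} take $R=n$, $\delta=\epsilon^q/(8n)$ and $L=2000n^{13}/\delta^2$. A rational $X$ satisfying (\ref{eq:data}) is obtained by computing the off-diagonal entries of $-2\{F-L(J-\Pi)\}$ to polynomially many digits. This takes polynomial time, since only arithmetic and square roots are involved. The lemma applies to this $X$ for all $t\in[0,1]$ at once.

If $|z_a(t)|\ge\frac14$, then $c_a$ has the sign of $z_a(t)$ and $|c_a|\ge\delta$. The $q$ numbers $c_a'$ always exceed $\delta$. Also $e\ge\delta$ at $t=0$, and $e\le-\delta$ at every $t_j$. With $k=k_0+q$, property (a) gives $\dim(\hat D_{\eta(t_j)})=k+f(j)$. Shifting the data by an integer larger than $\|X\|_\F+n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:np}]
Deciding whether a NOR circuit outputs zero on some input is a form of circuit satisfiability, and so is NP-hard. Given a circuit, carry out the preceding construction, postponing the final shift. The numbers $k$ and $n-N$ are $O(m+s)$ and do not depend on $n$. We can therefore choose $n=O((m+s)^2)$ such that
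$$
N-1\ge k+\frac k{k+8}\,n.
$$
Since $e\ge\delta$ at $t=0$, Lemma~\ref{le:face} gives $\dim(\hat D_{\eta(0)})\ge N-1$. The bound of Theorem~\ref{th:upper} increases with $k$, so $\dim(\hat D_\eta)>k$ for every $\eta<\eta(0)$.

By (\ref{eq:order}) and continuity, every $\eta\in[\eta(0),\bar\eta]$ equals $\eta(t)$ for some $t\in[0,1]$. If $f\equiv1$, property (b) and Lemma~\ref{le:face} show that the dimension exceeds $k$ at these levels too. If instead $f(j)=0$ for some $j$, the dimension equals $k$ at $\eta(t_j)<\bar\eta$. Shifting $X$ and $\bar\eta$ completes the reduction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:count}]
Take as unknowns $\eta$, three vectors $w,\mu,z\in\bR^n$, and the $n$ coefficients of a polynomial $\phi$ of degree less than $n$. With $A=\Bscr(X)-J\,\Diag(w)J$, impose the equations
\begin{gather*}
\tr(A^j)=\sum_i\mu_i^j\quad(1\le j\le n),\\
\mu_iz_i^2=1,\ \ \phi(\mu_i)=\mu_i\quad(i\le k),\qquad\mu_i=-z_i^2,\ \ \phi(\mu_i)=0\quad(i>k),\\
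2w=n\,\diag(\phi(A))+\{\tr(\phi(A))+n\eta\}\one.
\end{gather*}
The first two lines are solvable exactly when $A$ has $k$ positive eigenvalues, and they force $\phi(A)=A_+$. The last line then gives (\ref{eq:kkt}). Conversely, $A_\eta$ has this form. Hence the projection of the solution set to the $\eta$ axis is $\{\eta:\dim(\hat D_\eta)=k\}$. A subset of $\bR^d$ defined by polynomial equations of degree at most $n$ has at most $n(2n-1)^{d-1}$ connected components (Milnor, 1964). Here $d=4n+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:plane}]
Let $s_1$ record the sign of the first coordinate on the clusters and vanish on the outliers. Let $s_2$ and $s_3$ record the signs of the two coordinates on the outliers and vanish on the clusters. Then
$$
-\tfrac12JXJ=(s_1+2s_2)(s_1+2s_2)^\top+9s_3s_3^\top.
$$
Let $\eta>0$. By uniqueness and symmetry, the positive vector $y$ in (\ref{eq:y}) takes one value on the clusters and one on the outliers. So the span of $s_1,s_2$ and the span of $s_3$ are invariant under $A_\eta$. Each carries at most one positive eigenvalue, and $A_\eta$ is negative semidefinite on the orthogonal complement of all three vectors. Hence the estimate places the clusters at $(\pm u,0)$ and the outliers at $(\pm v,\pm w)$ for some $u,v,w$ with $u\ge0$.

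Summing the squared residuals over pairs, we find that $(u,v,w)$ minimizes
$$
\frac{M^2}4(4u^2-4+\eta)^2+4M(u^2+v^2+w^2-14+\eta)^2+16M(uv-2)^2+H,
$$
where
$$
H=2(4v^2-16+\eta)^2+2(4w^2-36+\eta)^2+2(4v^2+4w^2-52+\eta)^2.
$$

Let $\eta=3$ and $M\to\infty$. Comparison with points of the form $(\frac12,v',w')$ shows that $u\to\frac12$, that $(v,w)$ stays bounded, and that each of its limit points minimizes $\rho^2+(v-4)^2$, where $\rho=v^2+w^2-43/4$. At such a minimizer, $v\ge0$ and $2v\rho=4-v$. If $\rho\le0$, then $v<4$ and this equation fails. Hence $\rho>0$. For large $M$ the derivative of the objective with respect to $w^2$ is therefore positive at the optimum. This forces $w=0$, and the dimension is one.

Now let $\eta=6$ and write $u=\xi/M$. Up to a constant, the objective is
$$
(4\xi^2-64\xi v+H)+4M(u^2+v^2+w^2-8)^2+\frac{4\xi^4}{M^2}+\frac{16\xi^2v^2}M.
$$
The first bracket does not depend on $M$ and tends to infinity with $\|(\xi,v,w)\|$. The other terms are nonnegative, and they tend to zero at any fixed $(\xi,v,w)$ with $v^2+w^2=8$. So the minimizers are bounded, and their limit points minimize the first bracket subject to $v^2+w^2=8$. This requires $\xi=8v$ and leaves, up to a constant,
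$$
-256v^2+2(4v^2-10)^2+2(4v^2-2)^2.
$$
The minimum is at $v^2=7/2$, where $w^2=9/2$. Thus $vw\ne0$ for large $M$, and the dimension is two.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:15}]
We verify (i)--(iv) in the proof of Theorem~\ref{th:lower} for $n=15$, $m=4$ and $k=3$. Here $p=4/15<3/11$, which is (iv), and $\alpha=19/30$.

Call a regular polygon inscribed in a horizontal circle of the unit sphere of $\bR^3$ a ring. Let the rows of $V_1$ be $\sqrt{19/40}$ times a ring of four points at height $-1/\sqrt3$. Let the rows of $V_2$ be $1/\sqrt{10}$ times two rings of five and six points, at the respective heights
$$
\mu+\frac6{11\sqrt2}\quad\text{and}\quad\mu-\frac5{11\sqrt2},\qquad\text{where }\mu=\sqrt{76/363}.
$$
Both heights lie in $(0,1)$, and (ii) is clear. The eleven heights have mean $\mu$ and mean square $\mu^2+15/121=1/3$. Hence $V_1^\top V_1=\frac{19}{30}I$ and $V_2^\top V_2=\frac{11}{30}I$. The first two columns of each block sum to zero. The third columns sum to $-2\sqrt\alpha$ and $11\mu/\sqrt{10}=2\sqrt\alpha$, so (i) holds. Finally, $E$ projects onto the vector $(1,-1,1,-1,0,\ldots,0)^\top$, so (iii) holds with $d=1$. The dimension therefore rises from $k=3$ to $k+d=4$.
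\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. {\it Neural Computation} {\bf 10}, 2159--2173.
\item Disser, Y. and Skutella, M. (2019). The simplex algorithm is NP-mighty. {\it ACM Transactions on Algorithms} {\bf 15}, Article 5.
\item Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. {\it Annals of Statistics} {\bf 32}, 407--499.
\item Gaffke, N. and Mathar, R. (1989). A cyclic projection algorithm via duality. {\it Metrika} {\bf 36}, 29--54.
\item G\"artner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. {\it Journal of Computational Geometry} {\bf 3}, 168--195.
\item Glunt, W., Hayden, T., Hong, S. and Wells, J. (1990). An alternating projection algorithm for computing the nearest Euclidean distance matrix. {\it SIAM Journal on Matrix Analysis and Applications} {\bf 11}, 589--600.
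\item Hauenstein, J., Mohammad-Nezhad, A., Tang, T. and Terlaky, T. (2022). On computing the nonlinearity interval in parametric semidefinite optimization. {\it Mathematics of Operations Research} {\bf 47}; arXiv:1908.10499.
\item Lingoes, J. (1971). Some boundary conditions for a monotone analysis of symmetric matrices. {\it Psychometrika} {\bf 36}, 195--203.
\item Lu, F., Kele\c s, S., Wright, S. and Wahba, G. (2005). Framework for kernel regularization with application to protein clustering. {\it Proceedings of the National Academy of Sciences} {\bf 102}, 12332--12337.
\item Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. {\it International Conference on Machine Learning}; arXiv:1205.0079.
\item Milnor, J. (1964). On the Betti numbers of real varieties. {\it Proceedings of the American Mathematical Society} {\bf 15}, 275--280.
\item Peterfreund, E. and Gavish, M. (2021). Multidimensional scaling of noisy high dimensional data. {\it Applied and Computational Harmonic Analysis} {\bf 51}; arXiv:1801.10229.
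\item Qi, H.-D. (2013). A semismooth Newton method for the nearest Euclidean distance matrix problem. {\it SIAM Journal on Matrix Analysis and Applications} {\bf 34}, 67--93.
\item Schoenberg, I. (1935). Remarks to Maurice Fr\'echet's article. {\it Annals of Mathematics} {\bf 36}, 724--732.
\item Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
\item Zhang, L., Wahba, G. and Yuan, M. (2016). Distance shrinkage and Euclidean embedding via regularized kernel estimation. {\it Journal of the Royal Statistical Society, Series B} {\bf 78}, 849--867; arXiv:1409.5009.
\end{list}

\end{document}
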